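\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\cvara}{\mathrm{CVaR}_{\alpha}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{The Minimax Rate of Off-Policy CDF Estimation\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
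\maketitle

\begin{abstract}
Off-policy risk assessment estimates the CDF of a target policy's return from logged data and evaluates risk functionals on the estimate. For Markov decision processes (MDPs), the known matching bounds on the sup-norm error have order $\sqrt{\E[w_H^2]/n}$, where $w_H$ is a product of $H$ importance weights. We show that this rate can be exponentially pessimistic, and we find the correct one for every finite transition structure and every pair of Markov policies. It is governed by $\Gamma$, the expected \emph{maximum} of the state-action density ratio along a target trajectory. After a burn-in, the empirical model estimates the CDF with error at most $48\sqrt{\Gamma\log(1/\delta)/n}$. The bound has no further factor of the horizon or the number of states, and it needs no assumption on the rewards. We prove a lower bound that matches a refined form of it up to a universal constant, separately for each transition structure, policy pair and confidence level. The burn-in term is unavoidable in the worst case, up to logarithms. We also derive the Cram\'er--Rao bound for general finite MDPs, which can be exponentially smaller than the variance of the doubly robust estimator, and a sharper error bound for CVaR.
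\end{abstract}

\section{Introduction}

Before a \emph{target} policy is deployed, it often has to be judged from trajectories logged by a different \emph{behavior} policy. When safety matters, one wants to know the variance, the conditional value-at-risk (CVaR) and other functionals of the return, in addition to its mean. Off-policy risk assessment \citep{huang2021,chandak2021} obtains all of these from one estimate of the cumulative distribution function (CDF). A sup-norm guarantee for that estimate covers every Lipschitz risk functional at once.

\citet{huang2022} developed this approach for MDPs of horizon $H$. They bound the error of importance sampling (IS) by $\sqrt{\E_{\Prob_\beta}[w_H^2]/n}$ to leading order, give a minimax lower bound of the same order, and introduce a doubly robust (DR) estimator. The trajectory weight $w_H$ typically has a second moment exponential in $H$. However, their lower bound treats each trajectory as a separate bandit arm, so it does not account for trajectories that meet at a common state. They ask whether the marginalized methods that exploit such meetings for the mean extend to CDFs.

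The obstacle is that the indicator $\one\{\sum_h\gamma^{h-1}R_h\le t\}$ is not a sum over steps. One can restore additivity by adding the accumulated reward to the state. But the accumulated reward may identify the entire history, and the density ratios of the enlarged MDP are then products of weights again.

In this paper we show that the product of the importance weights should be replaced by the maximum of the marginal density ratios. Our contributions are as follows.
\begin{enumerate}
\item A coupling that represents the model-based estimator as a conditional expectation of an IS estimator weighted by this maximum (\S\ref{sec:estimator}), and the resulting finite sample bound (\S\ref{sec:upper}).
\item A matching minimax lower bound for \emph{each} transition structure and policy pair (\S\ref{sec:lower}). It contains the earlier lower bound as the case of trees. The new rate is never worse than the IS rate by more than a constant, and it can be exponentially better (\S\ref{sec:compare}).
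\item A lower bound showing that the one remaining term, due to rarely logged states, has the right worst-case order up to logarithms (\S\ref{sec:thin}).
\item The Cram\'er--Rao bound for off-policy CDF estimation in any finite MDP, which the same estimator attains asymptotically (\S\ref{sec:cr}).
\item Error bounds for all Lipschitz risks, and a CVaR bound with improved dependence on the level (\S\ref{sec:risk}).
\end{enumerate}

\section{Related Work}

For the expected return, marginal density ratios were proposed as a remedy for exponential variance by \citet{liu2018} and \citet{xie2019}. \citet{jiang2016} and \citet{kallus2020} derived efficiency bounds, and \citet{yin2020} showed that the tabular model-based estimator attains them. \citet{ren2021} gave nearly horizon-free bounds in terms of the smallest visitation probability. For multi-armed bandits, \citet{ma2022} found the minimax rate at every sample size; it involves a truncation of the weights, as ours does.

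For the return distribution, \citet{zhang2023} analyze the model-based estimator in discounted MDPs with a generative model. Under regularity conditions they obtain sample complexity $\wt O(\epsilon^{-2}(1-\gamma)^{-4})$ in the sup norm. Nearly optimal Wasserstein rates are due to \citet{rowland2024} and \citet{peng2024}. \citet{wu2023} give offline guarantees for a likelihood-based method with function approximation. More recently, \citet{cheng2026} and \citet{bourigault2026} proved asymptotic efficiency results for quantile representations and for CVaR when transitions can be queried directly. \citet{wan2026} proved data-dependent bands for IS and DR CDF estimators in contextual bandits.

Our proofs use several existing ideas. Logged transitions were reassembled into new trajectories by \citet{fonteneau2010}, \citet{mandel2016} and \citet{sussex2018}. With a generative model and equal sample sizes, \citet{kalyanakrishnan2025} observed that the empirical model is an average over such reassemblies, so that the averaging argument of \citet[\S5]{hoeffding1963} applies. To handle uneven coverage, we combine this idea with the Russian roulette device of Monte Carlo simulation \citep{hammersley1964}. Our lower bound uses the first-hitting measure and the second moment calculation of \citet{benjamini1995}.

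The closest work is \citet{huang2022}. To our knowledge, neither it nor later work determines the sup-norm rate for a given transition structure other than a tree, or identifies the expected maximum ratio as the quantity that controls it.

\section{Preliminaries}

\subsection{Problem Setting}

We consider an MDP with finite state and action spaces $\mathcal S$ and $\mathcal A$, horizon $H$, discount $\gamma\in(0,1]$ and initial distribution $\mu$. A \emph{node} is a triple $x=(h,s,a)$. At step $h$ the process is at $X_h=(h,S_h,A_h)$ and draws an \emph{outcome} $Y_h=(R_h,S_{h+1})$ from a distribution $K_{X_h}$ on $\mathbb R\times\mathcal S$. Rewards and transitions may thus depend on the step. We add a root node $X_0=o$ with outcome $Y_0=(0,S_1)$, $S_1\sim\mu$. A trajectory is $\tau=(X_0,Y_0,\dots,X_H,Y_H)$, and its return is $Z=\sum_{h=1}^H\gamma^{h-1}R_h$.

The target policy $\pi$ and behavior policy $\beta$ are Markov, and $\beta_h(a|s)>0$ whenever $\pi_h(a|s)>0$. Their trajectory laws are $\Prob$ and $\Prob_\beta$, and
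\[
w_H=\frac{d\Prob}{d\Prob_\beta}=\prod_{h=1}^H\frac{\pi_h(A_h|S_h)}{\beta_h(A_h|S_h)}.
\]
The dataset $\D$ consists of $n$ independent trajectories from $\Prob_\beta$, and we wish to estimate $F(t)=\Prob(Z\le t)$. We write $\Pr$ and $\E$, without subscripts, for probability and expectation over $\D$ and any auxiliary randomness. For a measure $Q$ we write $Qf=\int f\,dQ$.

The \emph{skeleton} of the problem consists of $\mu$, the state transition probabilities, $\pi$ and $\beta$. It leaves the rewards unspecified.

\subsection{The Peak Ratio}

Let $d^\pi(x)$ and $d^\beta(x)$ be the probabilities of visiting $x$ under the two policies. Put $\omega(x)=d^\pi(x)/d^\beta(x)$, with $0/0=0$, and $C=\max_x\omega(x)$. Note that $\omega(o)=1$.

\begin{definition}[Peak Ratio and Rate]
The peak ratio of a trajectory and its mean are
\[
M(\tau)=\max_{0\le h\le H}\omega(X_h)\ge1,\qquad \Gamma=\E_\Prob[M]\le C .
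\]
For $k>0$, the rate $\eps(k)$ is the unique $\eps\in(0,1]$ satisfying
\begin{equation}\label{eq:rate}
\eps=\E_\Prob\left[\min\left\{1,\frac{M}{k\eps}\right\}\right].
\end{equation}
\end{definition}

The right side of \eqref{eq:rate} is continuous and nonincreasing in $\eps$, is at most $1$, and tends to $1$ as $\eps\to0$. Hence $\eps(k)$ is well defined. It is nonincreasing in $k$ and depends only on the skeleton. Directly from \eqref{eq:rate},
\begin{equation}\label{eq:rate_bounds}
\min\{1,k^{-1/2}\}\le\eps(k)\le\sqrt{\Gamma/k},
\qquad\text{and}\qquad
\eps(k)=\sqrt{\Gamma/k}\ \text{ if } k\ge C^2/\Gamma .
\end{equation}

Throughout, $\delta\in(0,1/8]$ and $\eps_{n,\delta}=\eps\big(n/\log(1/\delta)\big)$. We call a node \emph{thin} if
\[
n\,d^\beta(x)<\ell:=24\log(nH/\delta),
\]
and we let $\eta_{n,\delta}=\Prob(\tau\text{ visits a thin node})$. This probability is zero once $nd_{\min}\ge\ell$, where $d_{\min}=\min\{d^\beta(x):d^\pi(x)>0\}$.

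\subsection{Risk Functionals}

When discussing risks we assume $Z\in[0,D]$. Following \citet{huang2021}, a functional $\rho$ of CDFs on $[0,D]$ is \emph{$L$-Lipschitz} if $|\rho(F)-\rho(F')|\le L\|F-F'\|_\infty$. For $\alpha\in[0,1)$, the upper-tail CVaR of a nonnegative variable with CDF $F$ is
\[
\cvara(F)=\int_0^\infty g_\alpha(1-F(t))\,dt,\qquad g_\alpha(p)=\min\left\{\frac{p}{1-\alpha},1\right\}.
\]
We write $\cvara(M)$ for the CVaR of the peak ratio under $\Prob$.

\section{Model-Based CDF Estimation}\label{sec:cdf}

\subsection{Model-Based Estimator}\label{sec:estimator}

Let $N_x$ be the number of logged visits to $x$, and let $\wh K_x$ be the empirical distribution of their outcomes. If $N_x=0$, let $\wh K_x$ be a fixed point mass. Let $\wh\Prob$ be the trajectory law of $\pi$ under the kernels $\wh K_x$. Our estimator is
\[
\wh F(t)=\wh\Prob(Z\le t).
\]
This is a tabular version of the direct method of \citet{huang2022}, for which they give no error bound. It is always a valid CDF, has no tuning parameter, and does not use $\beta$. It can be approximated by $n$ rollouts in the empirical model. By the Dvoretzky--Kiefer--Wolfowitz inequality and \eqref{eq:rate_bounds}, this adds an error of $O(\eps_{n,\delta})$ with probability at least $1-\delta$.

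The analysis rests on the following representation.

\begin{lemma}[Coupling]\label{lem:coupling}
Suppose $n\ge\ell$, and let $m=\lfloor n/4\rfloor$ and $\lambda>0$. Let $G$ be the set of trajectories that have $M\le\lambda$ and visit no thin node. Jointly with $\D$, one can construct i.i.d.\ pairs $(\tau^j,U_j)\sim\Prob\otimes\mathrm{Unif}[0,1]$, $j\le m$, and an event $O$ with $\Pr(O)\le\delta^2/n$, such that the weighted empirical measure
\[
Q=\frac1m\sum_{j=1}^mW_j\,\delta_{\tau^j},\qquad
W_j=M(\tau^j)\,\one\{\tau^j\in G,\ U_j\le1/M(\tau^j)\},
\]
satisfies, simultaneously for all measurable $f$ with values in $[0,1]$,
\[
\left|\wh\Prob(f\one_G)-\E[Qf\mid\D]\right|\le\lambda\Pr(O\mid\D).
\]
\end{lemma}

The measure $Q$ keeps each on-policy trajectory in $G$ with probability $1/M$ and gives it weight $M$. It is therefore an IS estimator whose weights have second moment at most $\Gamma$. The lemma says that on $G$ the empirical model is, up to a negligible error, the conditional expectation of $Q$. By Jensen's inequality it inherits the accuracy of $Q$ in any norm.

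\subsection{Finite Sample Error Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every MDP, every $n\ge1$ and every $\delta\in(0,1/8]$, with probability at least $1-\delta$,
\[
\|\wh F-F\|_\infty\le48\,\eps_{n,\delta}+\eta_{n,\delta}
\le48\sqrt{\frac{\Gamma\log(1/\delta)}{n}}+\eta_{n,\delta}.
\]
The same bounds hold for $\E\|\wh F-F\|_\infty$.
\end{theorem}

The rewards may be discrete, continuous or unbounded. Given the law of $M$, the first term does not depend on $H$, $|\mathcal S|$ or $|\mathcal A|$, even logarithmically.

\subsection{Minimax Lower Bound}\label{sec:lower}

Could the rate be improved for some favorable skeleton? The next theorem rules this out, even for estimators that know the skeleton.

\begin{theorem}\label{thm:lower}
Fix any skeleton, $n\ge1$, $\delta\in(0,1/8]$ and $D>0$. There are two MDPs with this skeleton and rewards in $[0,D/H]$ such that every estimator $\wt F$ satisfies, in at least one of them,
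\[
\Pr\left(\|\wt F-F\|_\infty\ge\eps_{n,\delta}/120\right)>\delta .
\]
In both MDPs, the reward and the next state are independent given the node.
\end{theorem}

Together, the two theorems give our main result.

\begin{corollary}[Minimax Rate]\label{cor:minimax}
Fix any skeleton. Let $r^*_{n,\delta}$ be the infimum of the $r$ for which some estimator has sup-norm error at most $r$, with probability at least $1-\delta$, in every MDP with this skeleton. Then
\[
\frac{\eps_{n,\delta}}{120}\le r^*_{n,\delta}\le48\,\eps_{n,\delta}+\eta_{n,\delta}.
\]
In particular, $r^*_{n,\delta}\asymp\eps_{n,\delta}$ with universal constants when $nd_{\min}\ge24\log(nH/\delta)$. If also $n\ge C^2\log(1/\delta)/\Gamma$, then
\[
r^*_{n,\delta}\asymp\sqrt{\frac{\E_\Prob\left[\max_h d^\pi(X_h)/d^\beta(X_h)\right]\log(1/\delta)}{n}} .
\]
\end{corollary}

\subsection{Comparison with Importance Sampling}\label{sec:compare}

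Taking $\delta=1/8$ in Theorem~\ref{thm:lower} shows that the minimax expected error is at least $\eps(n)/960$. This equals $\sqrt{\Gamma/n}/960$ when $n\ge C^2/\Gamma$. Suppose the skeleton is a tree, meaning that each node determines the nodes before it. Then $\omega(X_H)=w_H$, so $\Gamma\ge\E_\Prob[w_H]=\E_{\Prob_\beta}[w_H^2]$, and $C$ is the largest trajectory weight. We thus recover the lower bound of \citet[Theorem~4.1]{huang2022}, including its sample size condition.

In the other direction, the peak ratio is always dominated by the trajectory weight.

\begin{proposition}\label{prop:compare}
For every skeleton and $u>0$, we have $\Prob(M\ge u)\le12\,\Prob(w_H>u/2)$. Consequently $\Gamma\le24\,\E_{\Prob_\beta}[w_H^2]$.
\end{proposition}

\begin{example}\label{ex:chain}
Take one state and two actions, with $\pi$ deterministic and $\beta$ uniform. Then $\E_{\Prob_\beta}[w_H^2]=2^H$, whereas $\Gamma=2$ and $d_{\min}=1/2$. For $n\ge48\log(nH/\delta)$, the error of $\wh F$ is $O(\sqrt{\log(1/\delta)/n})$ for all reward distributions. The earlier lower bound therefore does not extend from trees to all skeletons.
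\end{example}

The per-step quantities $\chi_h=\E_\Prob[\omega(X_h)]$, familiar from mean estimation, do not give the rate through either their sum or their maximum. If $\pi=\beta$, then $\sum_{h\ge1}\chi_h=H$ while $\Gamma=1$. Now take one state and two actions, and let $\pi$ and $\beta$ choose the first action with probabilities $1/H$ and $1/H^2$. Then $\max_h\chi_h\le2$ while $\Gamma\ge(1-1/e)H$.

\subsection{Rarely Logged States}\label{sec:thin}

Let $S=|\mathcal S|$. A deterministic target policy reaches at most $SH+1$ nodes, so $\eta_{n,\delta}\le C(SH+1)\ell/n$. By Theorem~\ref{thm:upper}, accuracy $\epsilon$ is then achieved with
\begin{equation}\label{eq:complexity}
n=O\left(\frac{C\log(1/\delta)}{\epsilon^2}\right)+\wt O\left(\frac{CSH}{\epsilon}\right)
\end{equation}
trajectories, where $\wt O$ hides logarithms. For a stochastic target policy, replace $S$ by $S|\mathcal A|$. Theorem~\ref{thm:lower}, applied to a skeleton with $M\equiv C$, shows that the first term is necessary for $\epsilon<1/120$. When the transitions are unknown, the second term is also necessary, up to logarithms.

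\begin{proposition}\label{prop:thin}
Let $S,H\ge2$ and $b=\lceil3\log(SH)\rceil$, and suppose $\min\{S,H\}\ge2b+2$. Let $C_0\ge4$ and $\epsilon\in(0,1/2]$. There are known policies $\pi$ and $\beta$, with $\pi$ deterministic, and a family of MDPs with at most $S$ states, two actions, horizon $H$ and $C\le C_0$, with the following property. If $n\le C_0SH/(256\,b\,\epsilon)$, then every estimator has $\Pr(\|\wt F-F\|_\infty\ge\epsilon)\ge1/4$ in some member of the family.
\end{proposition}

When $\beta$ is known, one can also keep the IS guarantee at small sample sizes. Let $r$ be any valid $(1-\delta)$-confidence radius for the IS estimate $\wh F_{\rm IS}$, and clip $\wh F(t)$ to the interval $[\wh F_{\rm IS}(t)-r,\wh F_{\rm IS}(t)+r]$. Clipping to an interval that contains $F(t)$ cannot increase the error. The clipped estimate therefore has error at most $\min\{2r,\,48\eps_{n,\delta}+\eta_{n,\delta}\}$ with probability at least $1-2\delta$.

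\subsection{Cram\'er--Rao Lower Bound}\label{sec:cr}

Corollary~\ref{cor:minimax} concerns the worst rewards for a given skeleton. The estimator is also asymptotically efficient for each fixed choice of rewards. Fix $t$. For a node $x$ at step $h$ with $d^\pi(x)>0$, let
\[
\psi_x(y)=\Prob(Z\le t\mid X_h=x,Y_h=y)-\Prob(Z\le t\mid X_h=x),
\]
and define
\[
V(t)=\sum_{h=0}^H\E_\Prob\left[\omega(X_h)\,\psi_{X_h}(Y_h)^2\right].
\]

\begin{theorem}\label{thm:cr}
Any estimator of $F(t)$ that is unbiased for all choices of the kernels $K_x$ has variance at least $V(t)/n$. Moreover,
\[
\lim_{n\to\infty}n\,\E\left[(\wh F(t)-F(t))^2\right]=V(t)\le\Gamma/4 .
\]
\end{theorem}

This is the CDF analogue of the efficiency results of \citet{yin2020} for the mean and \citet{bourigault2026} for CVaR. The function $\psi_x$ averages over the reward collected before $x$, which is why no ratio on an enlarged state space appears. The bound of \citet[Theorem~6.1]{huang2022} is derived in a larger model, in which the accumulated reward is part of the state and identifies the history.

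The difference can be exponential. In Example~\ref{ex:chain}, let the only nonzero reward be a fair $\{0,1\}$ coin at step $H$. With a perfect model, the DR estimate of $F(0)$ averages $\frac12+w_H(\one\{R_H=0\}-\frac12)$ and has variance $2^{H-2}/n$. In contrast, $V(0)=1/2$.

\section{Risk Estimation}\label{sec:risk}

Assume now that $Z\in[0,D]$, and clip the return in the empirical model to $[0,D]$. This leaves $\wh F$ unchanged on $[0,D)$ and makes it exact elsewhere. Theorem~\ref{thm:upper} then has the following immediate consequence.

\begin{corollary}
With probability at least $1-\delta$, simultaneously for all $L$ and all $L$-Lipschitz risk functionals $\rho$,
\[
|\rho(\wh F)-\rho(F)|\le L\left(48\sqrt{\Gamma\log(1/\delta)/n}+\eta_{n,\delta}\right).
\]
\end{corollary}

For CVaR the Lipschitz constant is $D/(1-\alpha)$. Applying the coupling directly gives a better dependence on $\alpha$.

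\begin{theorem}\label{thm:cvar}
If $nd_{\min}\ge24\log(8nH)$, then for every $\alpha\in[0,1)$,
\[
\E\left|\cvara(\wh F)-\cvara(F)\right|
\le D\sqrt{\frac{5\,\cvara(M)}{(1-\alpha)n}}+\frac{DC}{32(1-\alpha)n}.
\]
\end{theorem}

Since $\cvara(M)\le\min\{C,\Gamma/(1-\alpha)\}$, the leading term is never of larger order than the Lipschitz bound. For fixed $C$ it grows only as $(1-\alpha)^{-1/2}$. Taking $\pi=\beta$ shows, in particular, that the constant in the lower bound of \citet[Theorem~7.1]{huang2022}, which scales as $(1-\alpha)^{-1}$, must depend on $\alpha$.

\section{Discussion}

We have shown that the peak ratio determines the difficulty of off-policy CDF estimation in a finite MDP, and that the empirical model is optimal once the nodes reached by the target policy are adequately logged. Three questions remain open. First, Proposition~\ref{prop:thin} is a worst-case statement. We do not know the rate for a given skeleton when $\eta_{n,\delta}$ dominates, which is the regime relevant to continuous states. Second, our lower bound uses rewards that depend on the step. If the MDP is known to be time-homogeneous, our upper bounds still hold, but pooling data across steps may improve them. Third, the hard instances in Theorem~\ref{thm:lower} are designed for the sup norm, and an individual risk functional may be easier to estimate on a given skeleton.

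\appendix

\section{Proofs for Model-Based CDF Estimation (Section~\ref{sec:cdf})}

We write $M_h=\max_{0\le k\le h}\omega(X_k)$ for the running maximum of the ratio.

\subsection{Coupling (Proof of Lemma~\ref{lem:coupling})}

\paragraph{Construction.} Draw $U_1,\dots,U_m$ independently of $\D$, and start $m$ particles at the root. We move all particles forward together, one step at a time. Particle $j$ is \emph{active at step $h$} if none of its nodes $X^j_0,\dots,X^j_h$ is thin, $M^j_h\le\lambda$, and $U_j\le1/M^j_h$. A particle that becomes inactive stays inactive, and $W_j>0$ exactly when particle $j$ is active at every step.

Let $J_x$ be the number of active particles at a node $x$ of step $h$. Outcomes are assigned as follows.
\begin{itemize}
\item If $J_x\le N_x$, choose a uniformly random injection from these particles to the logged visits to $x$. Each particle copies the outcome of its visit.
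\item If $J_x>N_x$, we say that $x$ \emph{overflows}. Each active particle at $x$ then receives a fresh independent draw from $K_x$.
\item Each inactive particle at $x$ receives a fresh independent draw from $K_x$.
\end{itemize}
Each particle then draws its next action independently from $\pi$. Let $\tau^j$ be the trajectory of particle $j$, and let $O$ be the event that some node overflows.

\paragraph{Law of the particles.} Condition on the $U_j$, on the logged and particle trajectories up to and including their step-$h$ nodes, and on the injections at step $h$. These variables are functions of auxiliary randomness and of the logged data preceding the step-$h$ outcomes. By the Markov property, the logged step-$h$ outcomes are conditionally independent, and each has the law $K_x$ of its node. Distinct particles use distinct logged visits or fresh draws. Their outcomes are therefore conditionally independent with the correct laws. By induction on $h$, the pairs $(\tau^j,U_j)$ are i.i.d.\ with law $\Prob\otimes\mathrm{Unif}[0,1]$.

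\paragraph{Overflow.} Only a node that is not thin and has $d^\pi(x)>0$ can overflow. Fix such a node, and let $a=nd^\beta(x)\ge\ell$. A given particle is active at $x$ with probability at most $d^\pi(x)/\omega(x)=d^\beta(x)$. Hence $J_x$ is binomial with mean at most $a/4$, while $N_x$ is binomial with mean $a$. By the Chernoff bounds,
\[
\Pr(J_x>N_x)\le\Pr(J_x\ge a/2)+\Pr(N_x\le a/2)\le e^{-a/12}+e^{-a/8}\le\frac{2\delta^2}{(nH)^2}.
\]
Since $\sum_xd^\beta(x)=H+1$, at most $(H+1)n/\ell$ nodes are not thin. A union bound and $\ell\ge4$ give $\Pr(O)\le\delta^2/n$.

\paragraph{Comparison with the empirical model.} Run a second particle system by the same rules, except that every fresh draw comes from $\wh K_x$. Condition on $\D$, the $U_j$ and the past of this system. The outcome of any one particle at $x$ then has law $\wh K_x$, whichever rule applies. So, given $\D$, each pair $(\wt\tau^j,U_j)$ of the second system has law $\wh\Prob\otimes\mathrm{Unif}[0,1]$. Because $M\ge1$, its weighted empirical measure $\wt Q$ satisfies
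\[
\E[\wt Qf\mid\D]=\wh\Prob(f\one_G).
\]
Couple the two systems by using the same $U_j$ and, until the first overflow, the same injections and the same actions for active particles. Inactive particles have no effect on active ones, so $Q=\wt Q$ outside $O$. Both $Qf$ and $\wt Qf$ lie in $[0,\lambda]$. Thus $|Qf-\wt Qf|\le\lambda\one_O$, and taking conditional expectations proves the lemma. \qed

\subsection{Error Upper Bound (Proof of Theorem~\ref{thm:upper})}

If $n<\ell$, the root is thin, $\eta_{n,\delta}=1$, and the claim is trivial. Assume $n\ge\ell$. Then $n\ge49$, so $m\ge n/5$. Write
\begin{equation}\label{eq:lambda}
\iota=\log(1/\delta),\qquad\eps=\eps_{n,\delta},\qquad\lambda=n\eps/\iota .
\end{equation}
Equation~\eqref{eq:rate} says that $\E_\Prob[\min\{M,\lambda\}]=\lambda\eps$. Apply Lemma~\ref{lem:coupling} with this $\lambda$. We have
\[
\E[Qf]=\Prob(f\one_G),\qquad
\E[W_1^2]=\E_\Prob[M\one_G]\le\lambda\eps,\qquad
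\Prob(G^c)\le\eps+\eta_{n,\delta}.
\]
With suprema over $t\in\mathbb R\cup\{\infty\}$, define
\[
\Delta=\sup_t|Q(Z\le t)-\Prob(Z\le t,G)|,\qquad
\wh\Delta=\sup_t|\wh\Prob(Z\le t,G)-\Prob(Z\le t,G)|.
\]
The lemma gives $\wh\Delta\le\E[\Delta\mid\D]+\lambda\Pr(O\mid\D)$.

Taking $t=\infty$ shows that $\wh\Prob(G^c)\le\Prob(G^c)+\wh\Delta$. The contributions of $G^c$ to $\wh F(t)$ and to $F(t)$ therefore both lie in $[0,\Prob(G^c)+\wh\Delta]$. Hence
\begin{equation}\label{eq:reduction}
\|\wh F-F\|_\infty\le2\wh\Delta+\Prob(G^c)
\le2\,\E[\Delta\mid\D]+2\lambda\Pr(O\mid\D)+\eps+\eta_{n,\delta}.
\end{equation}

We bound $\Delta$ by symmetrization, as \citet{huang2021} do for IS. Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, and let $\theta=m/(2\lambda)$. After the particles are sorted by return, each sum $\sum_j\sigma_jW_j\one\{Z^j\le t\}$ is a partial sum of conditionally independent symmetric variables. For such partial sums $T_k$, L\'evy's inequality states that $\Pr(\max_k|T_k|>u)\le2\Pr(|T_m|>u)$. Therefore
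\begin{align*}
\E\, e^{\theta\Delta}
&\le\E\exp\Big(\frac1\lambda\sup_t\Big|\sum_j\sigma_jW_j\one\{Z^j\le t\}\Big|\Big)
\le2\,\E\exp\Big(\frac1\lambda\Big|\sum_j\sigma_jW_j\Big|\Big)\\
&\le4\big(\E\cosh(W_1/\lambda)\big)^m
\le4e^{m\eps/\lambda}\le4e^{\iota/4}.
\end{align*}
Here we used $0\le W_1\le\lambda$ and $\cosh u\le1+u^2$ for $|u|\le1$.

By Jensen's inequality, the same bound holds with $\E[\Delta\mid\D]$ in place of $\Delta$. We have $1/\theta\le10\eps/\iota$ and $\log(8/\delta)\le2\iota$. Markov's inequality then gives, with probability at least $1-\delta/2$,
\[
\E[\Delta\mid\D]\le\frac{\iota/4+\log(8/\delta)}{\theta}\le22.5\,\eps .
\]
The variable $\lambda\Pr(O\mid\D)$ has mean at most $\lambda\delta^2/n=\eps\delta^2/\iota$. It exceeds $\eps$ with probability at most $\delta^2/\iota\le\delta/2$. Substituting both bounds into \eqref{eq:reduction} gives $48\eps+\eta_{n,\delta}$, and \eqref{eq:rate_bounds} gives the second inequality of the theorem.

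For the expected error, take expectations in \eqref{eq:reduction}. Then use $\E\Delta\le\theta^{-1}\log\E e^{\theta\Delta}\le22.5\eps$ and $\lambda\Pr(O)\le\eps$. \qed

\subsection{CDF Estimation Lower Bound (Proof of Theorem~\ref{thm:lower})}

We would like to perturb the reward only at the first visit to a poorly covered set of nodes. A Markov reward cannot tell whether a visit is the first. The following lemma, which adapts the argument of \citet{benjamini1995}, shows that independent marks are an adequate substitute.

\begin{lemma}[Marking]\label{lem:marks}
Let $B$ be a set of nodes with $d^\pi>0$, and let $p=\Prob(\tau\text{ visits }B)$. For $x\in B$, let $\nu(x)$ be the $\Prob$-probability that $x$ is the first node of $B$ visited, and put $q(x)=\nu(x)/d^\pi(x)\le1$. Given $\tau$, mark each visited $x\in B$ independently with probability $q(x)$. Then the number $T$ of marks satisfies
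\[
\E_\Prob[T]=p,\qquad\E_\Prob[T^2]\le3p,\qquad\Prob(T\ge1)\ge p/3 .
\]
\end{lemma}

\begin{proof}
First, $\E_\Prob[T]=\sum_{x\in B}\nu(x)=p$. Write $x\prec y$ if $x$ belongs to an earlier step than $y$, and let $p(x,y)$ be the $\Prob$-probability of visiting $y$ given a visit to $x$. By the Markov property, $\nu(x)p(x,y)$ is the probability of first entering $B$ at $x$ and later visiting $y$. These events are disjoint for different $x$. Hence
\[
\E_\Prob[T(T-1)]=2\sum_{y\in B}q(y)\sum_{x\in B,\,x\prec y}\nu(x)p(x,y)\le2\sum_{y\in B}q(y)d^\pi(y)=2p .
\]
The last claim follows from the Cauchy--Schwarz inequality $(\E_\Prob T)^2\le\E_\Prob[T^2]\,\Prob(T\ge1)$.
\end{proof}

\paragraph{Levels.} Use the notation \eqref{eq:lambda}, and let $v(x)=\min\{1,\omega(x)/\lambda\}$. Then $\eps=\E_\Prob[\max_hv(X_h)]$. Partition the nodes with $d^\pi>0$, including the root, into levels
\[
B_j=\{x:2^{-j-1}<v(x)\le2^{-j}\},\qquad j\ge0 .
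\]
Let $p_j=\Prob(\tau\text{ visits }B_j)$ and $\Sigma=\sum_j2^{-j}p_j$. On every trajectory,
\[
\max_hv(X_h)\le\sum_j2^{-j}\one\{\tau\text{ visits }B_j\}\le4\max_hv(X_h).
\]
Taking expectations gives $\eps\le\Sigma\le4\eps$. Define $\nu$ and $q$ on each level separately, as in Lemma~\ref{lem:marks}.

\paragraph{Two MDPs.} List the nodes with $d^\pi>0$ as $x_1,x_2,\dots$ in order of nondecreasing level, and put $c(x_i)=3^{-i}$. Fix $\sigma\in\{-1,+1\}$. Given the sequence of nodes, draw independent variables $\xi_0,\dots,\xi_H\in\{-1,0,1\}$ as follows. If $X_h=x\in B_j$, then
\[
\xi_h=\pm1\quad\text{with probabilities}\quad q(x)\,\frac{1\pm\sigma b_j}{2},\qquad b_j=\frac{2^{-j}}{10},
\]
and $\xi_h=0$ otherwise. At nodes with $d^\pi=0$, set $\xi_h=0$ and $c=0$. With $u=D\gamma^{H-1}/(2H)$, let
\[
R_1=u\big(1+c(o)\xi_0+c(X_1)\xi_1\big),\qquad
R_h=\gamma^{1-h}u\big(1+c(X_h)\xi_h\big)\quad(h\ge2).
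\]
Given the nodes, these rewards are independent and lie in $[0,D/H]$, and the law of $R_h$ depends only on $X_h$. So each $\sigma$ defines an MDP with the given skeleton. Its return is
\[
Z=uH+u\sum_{h=0}^Hc(X_h)\xi_h ,
\]
and we write $F_\sigma$ for the CDF of $Z$ under $\pi$.

\paragraph{Separation.} Call $X_h$ marked if $\xi_h\ne0$. The joint law of the nodes and marks does not depend on $\sigma$. If there is no mark, then $Z=uH$. Otherwise, since $3^{-i}>\sum_{k>i}3^{-k}$, the sign of $Z-uH$ is the sign of $\xi$ at the marked node that comes first in the list. Let $J$ be the smallest level containing a mark, with $2^{-J}=0$ if there is none. By Lemma~\ref{lem:marks},
\[
F_{-1}(uH)-F_{+1}(uH)=\frac{\E_\Prob[2^{-J}]}{10}
\ge\frac1{20}\sum_j2^{-j}\,\Prob(B_j\text{ contains a mark})
\ge\frac{\Sigma}{60}\ge\frac{\eps}{60}.
\]

\paragraph{Divergence.} Revealing all the $\xi_h$ in the logged trajectories can only increase the Kullback--Leibler divergence between the two laws of $\D$. One visit to $x\in B_j$ contributes
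\[
q(x)\,b_j\log\frac{1+b_j}{1-b_j}\le3q(x)b_j^2 .
\]
Also, $d^\beta(x)q(x)=\nu(x)/\omega(x)\le2^{j+1}\nu(x)/\lambda$ for $x\in B_j$. By the chain rule,
\[
\mathrm{KL}\le n\sum_j\frac{2^{j+1}p_j}{\lambda}\cdot\frac{3\cdot4^{-j}}{100}
=\frac{0.06\,n\Sigma}{\lambda}\le0.24\,\iota .
\]

\paragraph{Conclusion.} The events $\{\|\wt F-F_\sigma\|_\infty<\eps/120\}$, $\sigma=\pm1$, are disjoint. The Bretagnolle--Huber inequality states that $P(A^c)+P'(A)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any event $A$. Hence, in one of the two MDPs, the error is at least $\eps/120$ with probability at least $\frac14\delta^{0.24}$. This exceeds $\delta$, because $\delta^{0.76}\le8^{-0.76}<1/4$. \qed

\subsection{Peak Ratio and Trajectory Weight (Proof of Proposition~\ref{prop:compare})}

Apply Lemma~\ref{lem:marks} to $B=\{x:\omega(x)\ge u\}$, so that $p=\Prob(M\ge u)$. Use the same marking rule under $\Prob_\beta$. Then $\E_{\Prob_\beta}[T]=\sum_{x\in B}\nu(x)/\omega(x)\le p/u$. By a change of measure and the Cauchy--Schwarz inequality,
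\[
p=\E_{\Prob_\beta}\big[w_HT\one\{w_H\le u/2\}\big]+\E_\Prob\big[T\one\{w_H>u/2\}\big]
\le\frac p2+\sqrt{3p\,\Prob(w_H>u/2)} .
\]
Thus $p\le12\,\Prob(w_H>u/2)$. Integrating over $u>0$ gives $\Gamma\le24\,\E_\Prob[w_H]=24\,\E_{\Prob_\beta}[w_H^2]$. \qed

\subsection{Rarely Logged States (Proof of Proposition~\ref{prop:thin})}

\paragraph{Construction.} Let $k=\lfloor S/2\rfloor-1$ and $J=\lfloor(H-1)/b\rfloor$. The assumptions give $k\ge\max\{b,S/4\}$ and $J\ge H/(2b)$. Divide steps $2,\dots,Jb+1$ into $J$ consecutive blocks of length $b$. The states are \textsf{wait}, an absorbing state \textsf{done}, and the pairs $(i,z)\in\mathbb Z_k\times\{0,1\}$. The actions are $0$ and $1$. A \emph{corridor} is a block together with an index $i$. Each corridor has $b$ hidden bits, one for each step of its block, and these bits index the family of MDPs.

The process starts in \textsf{wait}. At step $1$, action $1$ leads to \textsf{done}, and action $0$ leads to \textsf{done} with probability $1-2\epsilon$. In the remaining case, the process waits for a uniformly random block and begins it in state $(i,0)$, with $i$ uniform. This rule is Markov: a process that is still waiting enters block $r$ with probability $1/(J-r+1)$.

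Within a block, let $\theta$ be the hidden bit of the current corridor and step. Action $0$ moves $(i,z)$ to $(i,z\oplus\theta)$. Action $1$ moves it to $(i+1,z')$, where $z'$ is a fresh uniform bit. At the last step of the block, both actions instead lead to \textsf{done}, and action $0$ earns the reward $z\oplus\theta$. All other rewards are zero.

The policy $\pi$ always plays $0$. The policy $\beta$ plays $0$ with probability $4/C_0$ at step $1$, plays uniformly in the states $(i,z)$, and plays $0$ elsewhere.

\paragraph{Coverage.} We have $\omega\le C_0/4$ at \textsf{wait} and $\omega\le1$ at \textsf{done}. Given entry into a block, the index $i$ is uniform at each step under both policies. Under $\pi$, the bit $z$ is determined by $i$ and the step. Under $\beta$, given $i$ and the past actions, $z$ either equals this value or is uniform. Action $0$ then has probability $1/2$. So $\omega\le(C_0/4)\cdot2\cdot2=C_0$ at these nodes.

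\paragraph{Two priors.} For $\sigma\in\{0,1\}$, draw the bits of each corridor uniformly subject to having parity $\sigma$, independently across corridors. Then $F(0)=1-2\epsilon\sigma$.

Say that a trajectory \emph{probes} a hidden bit if it plays action $0$ at the corresponding corridor and step. The blocks, indices, actions and fresh bits in the dataset have a law that does not depend on the hidden bits. Given these variables, the dataset is a function of the probed bits. Any proper subset of a corridor's bits is uniform under both priors. Hence the total variation distance between the two mixture laws of $\D$ is at most the probability that some corridor has all its bits probed.

\paragraph{Probing a whole corridor.} Since $k\ge b$, a trajectory cannot return to a corridor it has left. The bits it probes in a corridor therefore form an interval. It probes all bits in a given interval $I$ of a given corridor with probability $2^{-|I|}\cdot8\epsilon/(C_0kJ)$. Put $a=8n\epsilon/(C_0kJ)$. Since $kJ\ge SH/(8b)$, the bound on $n$ gives $a\le1/4$.

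Suppose all bits of a corridor are probed. Repeatedly choose a trajectory that probes the first uncovered bit, and cover the rest of its interval. This splits the $b$ steps into $r$ intervals, for some $r$, probed by $r$ distinct trajectories. By independence and a union bound, the probability of this event is at most
\[
2^{-b}\sum_{r=1}^b\binom{b-1}{r-1}a^r\le(5/8)^b\le\frac1{SH}.
\]
There are $kJ\le SH/2$ corridors, so the total variation distance is at most $1/2$. Every test of $\sigma$ thus errs with probability at least $1/4$ under one of the priors. An estimate with error less than $\epsilon$ identifies $\sigma$, which proves the claim. \qed

\subsection{Cram\'er--Rao Lower Bound (Proof of Theorem~\ref{thm:cr})}

Let $f$ be a measurable function of the trajectory with values in $[0,1]$, and let $\tau_{h-1}$ denote the history through $Y_{h-1}$. Let $f_h(\tau_{h-1},x,y)$ be the expectation of $f$ when the history $(\tau_{h-1},x,y)$ is continued using $\pi$ and the true kernels. Then $f_H=f$, and we set $f_{-1}=\Prob f$.

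Consider any kernels $K'_x$, and let $\Prob'$ be the resulting trajectory law of $\pi$. Summing $\E_{\Prob'}[f_h-f_{h-1}]$ over $h=0,\dots,H$ gives
\begin{equation}\label{eq:telescope}
\Prob'f-\Prob f=\sum_x(K'_x-K_x)g'_x,\qquad
g'_x(y)=\E_{\Prob'}\big[\one\{X_h=x\}f_h(\tau_{h-1},x,y)\big],
\end{equation}
where $h$ is the step of $x$. Write $g_x$ and $\wh g_x$ for $g'_x$ when $K'=K$ and $K'=\wh K$, respectively. For $f=\one\{Z\le t\}$ we have $g_x-K_xg_x=d^\pi(x)\psi_x$. Therefore
\begin{equation}\label{eq:V}
V(t)=\sum_{x:\,d^\pi(x)>0}\frac{\Var_{K_x}[g_x]}{d^\beta(x)} .
\end{equation}

\paragraph{Lower bound.} Let $f=\one\{Z\le t\}$, and assume $V(t)>0$. For small $|\theta|$, consider the kernels $dK^\theta_x=(1+\theta\omega(x)\psi_x)\,dK_x$, with $\psi_x=0$ where $d^\pi(x)=0$. By \eqref{eq:telescope}, the derivative of $F(t)$ at $\theta=0$ is
\[
\sum_x\omega(x)K_x(\psi_xg_x)=V(t).
\]
The score of one logged trajectory is $\sum_h\omega(X_h)\psi_{X_h}(Y_h)$. Its terms are martingale differences, so the Fisher information is $\sum_xd^\beta(x)\omega(x)^2K_x\psi_x^2=V(t)$. The likelihood ratio is a polynomial in $\theta$ with bounded coefficients, so the Cram\'er--Rao inequality applies. It gives a variance of at least $V(t)^2/(nV(t))=V(t)/n$.

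\paragraph{Attainment.} Let $f$ be general again. Outside an event whose probability is exponentially small in $n$, every node with $d^\pi>0$ has been logged. In that case $\wh\Prob$ almost surely visits only such nodes, and \eqref{eq:telescope} becomes
\[
\wh\Prob f-\Prob f=\sum_{x:\,d^\pi(x)>0}T_x,\qquad T_x=\one\{N_x>0\}(\wh K_x-K_x)\wh g_x .
\]
Both sides are bounded uniformly in $n$, so the exceptional event contributes $o(1/n)$ to their second moments.

Condition on the logged data up to and including the step-$h$ nodes. This fixes $N_x$ and $\wh g_x$ for the nodes of step $h$, and it fixes $T_x$ for earlier nodes. The $T_x$ of step $h$ are then independent with mean zero. Hence all the $T_x$ are orthogonal, and
\begin{equation}\label{eq:mse}
n\,\E\big[(\wh\Prob f-\Prob f)^2\big]=\sum_{x:\,d^\pi(x)>0}\E\left[\frac{n\one\{N_x>0\}}{N_x}\,\Var_{K_x}[\wh g_x]\right]+o(1).
\end{equation}
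By the law of large numbers and the Chernoff bound, $n\one\{N_x>0\}/N_x\to1/d^\beta(x)$ in $L^1$. Since $0\le\wh g_x\le1$, equation \eqref{eq:mse} shows that $\wh\Prob f\to\Prob f$ in $L^2$ for every such $f$.

Applying this to the function $\one\{X_h=x\}f_h(\tau_{h-1},x,y)$ gives $\wh g_x(y)\to g_x(y)$ in $L^2$ for each $y$. By dominated convergence, $\E[K_x(\wh g_x-g_x)^2]\to0$. So the bounded variables $\Var_{K_x}[\wh g_x]$ converge in probability to $\Var_{K_x}[g_x]$. For $f=\one\{Z\le t\}$, the right side of \eqref{eq:mse} therefore converges to \eqref{eq:V}.

\paragraph{Comparison with $\Gamma$.} Let $f=\one\{Z\le t\}$. Let $\mathcal H_h$ be the history through $X_h$, and let $\phi_h=f_h-\E_\Prob[f\mid\mathcal H_h]$. Given $X_h$, the outcome $Y_h$ is independent of the past, so $\psi_{X_h}(Y_h)=\E_\Prob[\phi_h\mid X_h,Y_h]$. The $\phi_h$ are among the increments of the Doob martingale of $f$, so
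\[
\E_\Prob\Big[\sum_{h\ge k}\phi_h^2\,\Big|\,\mathcal H_k\Big]\le\Var_\Prob[f\mid\mathcal H_k]\le\frac14 .
\]
Set $M_{-1}=0$. By Jensen's inequality, and because $M_k-M_{k-1}$ is nonnegative and $\mathcal H_k$-measurable,
\[
V(t)\le\sum_{h=0}^H\E_\Prob[M_h\phi_h^2]
=\sum_{k=0}^H\E_\Prob\Big[(M_k-M_{k-1})\sum_{h\ge k}\phi_h^2\Big]\le\frac{\Gamma}{4}.
\]
This completes the proof. \qed

\section{Proofs for Risk Estimation (Section~\ref{sec:risk})}

\subsection{CVaR Error Bound (Proof of Theorem~\ref{thm:cvar})}

Apply Lemma~\ref{lem:coupling} with $\delta=1/8$ and $\lambda=C$. By assumption $\Prob(G)=1$ and $m\ge n/5$. The coupling error $\lambda\Pr(O\mid\D)$ has mean at most $C/(64n)$. Taking $f=1$ in the lemma shows that $\E[\wh\Prob(G^c)]\le C/(64n)$ as well.

Fix $t\in[0,D)$, and let $f=\one\{Z>t\}$, $p=\Prob f$ and $\wh p=\wh\Prob f$. The variable $Qf$ has mean $p$ and variance at most $\E_\Prob[Mf]/m$. Hence
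\[
\E|\wh p-p|\le\E|Qf-p|+\frac{C}{32n}\le\sqrt{\frac{5\,\E_\Prob[Mf]}{n}}+\frac{C}{32n}.
\]
Put $\bar p=\max\{p,1-\alpha\}$. Then
\[
\E_\Prob[Mf]\le\int_0^\infty\min\{\bar p,\Prob(M>u)\}\,du\le\bar p\;\cvara(M).
\]
We also have $|g_\alpha(\wh p)-g_\alpha(p)|\le|\wh p-p|/\bar p$. For $p\le1-\alpha$, this is the Lipschitz property of $g_\alpha$. For $p>1-\alpha$, the left side equals $(1-\wh p/(1-\alpha))_+$, which is at most $(1-\wh p/p)_+$.

Combining these bounds and using $\bar p\ge1-\alpha$ gives
\[
\E|g_\alpha(\wh p)-g_\alpha(p)|\le\sqrt{\frac{5\,\cvara(M)}{(1-\alpha)n}}+\frac{C}{32(1-\alpha)n}.
\]
Integrating over $t\in[0,D)$ proves the theorem. \qed

\end{document}
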